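\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\RM}{\mathcal{R}_M}
\newcommand{\Dn}{\mathcal{D}_n}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\bg}{\bar{g}}
\newcommand{\tg}{\widetilde{g}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Distance from Regularized Exponentially Tilted Empirical Likelihood to Bayesian Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

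\begin{abstract}
Empirical likelihoods eliminate the sampling distribution by optimization, whereas a Bayesian integrates it out.
We determine how closely the two can agree for smooth, just-identified estimating equations, allowing the Bayesian any prior with finite predictive moments.
A pseudo-posterior that first departs from Owen's empirical likelihood at order $k$ has expected total variation distance at least $\{\kappa-o(1)\}n^{-(k-2)/2}$ from every such Bayesian posterior.
The constant is explicit and sharp.
For exponentially tilted empirical likelihood and all its smooth regularizations, the bound is $\kappa/n$, and we find a regularization that attains it.
Regularization can be necessary: in a two-arm trial, no prior matches the unregularized posteriors beyond order $n^{-1/2}$.
We also show that the regularized likelihood is exactly the marginal likelihood of one proper prior on samples without ties, but that the same is true of every positive continuous pseudo-likelihood.
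\end{abstract}

\medskip
\noindent\textbf{Keywords:} coherence; conditional Dirichlet process; convex hull; Dutch book; pseudo-likelihood; total variation.

\section{Introduction}
Empirical likelihood (EL) \citep{owen1988} provides a likelihood for a parameter defined only by estimating equations.
\citet{lazar2003} combined it with a prior and assessed the result by the coverage criterion of \citet{monahan1992}.
\citet{schennach2005} obtained exponentially tilted empirical likelihood (ETEL) as a limit of nonparametric Bayesian procedures.
Since then, ETEL has commonly been regarded as the version with a probabilistic foundation \citep{chib2018}.

\citet{kim2023} emphasized that neither method behaves as a Bayesian method must.
Both exclude parameter values that violate the convex hull constraint, and both readmit these values when more data arrive.
The regularized ETEL (RETEL) of Kim et al.\ removes this defect.
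They conjectured that a suitable regularization moves the optimized likelihood toward a true Bayesian solution.
A Bernstein--von Mises theorem cannot settle this, since all the methods have the same normal limit.
A comparison with one nonparametric prior cannot settle it either, since another prior might do better.

Several earlier results bear on the question.
Closest to ours, \citet{chang2008} showed for a population mean that EL admits intervals with approximately correct posterior and frequentist coverage, while many of its variants do not.
Related expansions are in \citet{fang2006} and \citet{zhong2016}.
EL is Bartlett correctable and exponential tilting is not \citep{diciccio1991,jing1996}, and Bartlett correction has a Bayesian explanation in parametric models \citep{bickel1990}.
\citet{grendar2009} linked the EL estimator to nonparametric posterior modes.
\citet{lee2025} derived an exact marginal likelihood from a conditional Dirichlet process.
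Exact agreement with Bayes' rule has been studied for normal profile likelihoods \citep{huang2019} and for loss-based updates \citep{mcalinn2026}.
To our knowledge, the distance from an empirical likelihood posterior to the set of all Bayesian posteriors has not been determined.

In this paper, we study that distance and obtain the following results.
(i) RETEL has an exact Bayesian representation on samples without ties, with one prior for all sample sizes.
Every positive continuous pseudo-likelihood has one too, so such representations cannot favor one method over another.
(ii) When the distance is averaged over the data that the Bayesian model predicts, it obeys a sharp universal lower bound, set by the order of contact with EL.
Thus EL, and not ETEL, is the benchmark for being Bayesian.
(iii) The conjecture of Kim et al.\ holds in a precise form.
Regularization can reduce the distance from order $n^{-1/2}$ to $\kappa/n$, and no smooth regularization can reduce it further.

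Our lower bounds are Dutch book arguments in the tradition of \citet{freedman1969} and \citet{stone1976}.
The bets are built from the products $\prod_i\{1+\lambda^\top g(X_i,\theta)\}$, familiar from dual likelihood \citep{mykland1995} and from inference by betting \citep{waudby2024}.
As in \citet{mcleish1974}, we take $\lambda$ imaginary.

Section~\ref{sec:prelim} sets out the notation.
Section~\ref{sec:exact} gives the exact representation, and Section~\ref{sec:distance} gives the sharp bounds.
Section~\ref{sec:app} treats a two-arm trial and hierarchical models.
Section~\ref{sec:disc} discusses the scope of the results.
The proofs follow in the supplementary material.

\section{Preliminaries}\label{sec:prelim}
Let $\Dn=(X_1,\dots,X_n)$ be observations in a Borel subset $\mathcal{X}$ of a Euclidean space, with empirical distribution $P_n$.
Let $g:\mathcal{X}\times\Theta\to\R^p$ be a measurable estimating function, where $\Theta\subset\R^p$.
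We write $Pf=\int f\,dP$, $g_\theta=g(\cdot,\theta)$, $g_i=g(X_i,\theta)$, and $\bg=P_ng_\theta$.
Total variation distance is $\Vert Q-Q'\Vert=\sup_B|Q(B)-Q'(B)|$, and $Z\sim N(0,I_p)$ has density $\phi$.

A \emph{Bayesian model} $\Pi$ is any joint distribution of $(\theta,P)$ with $Pg_\theta=0$ almost surely.
Given $(\theta,P)$, the observations are independent with distribution $P$.
The posterior of $\theta$ is $\Pi(\cdot\mid\Dn)$.
A \emph{pseudo-posterior} $Q_n$ is any Markov kernel from samples to $\Theta$.
A pseudo-likelihood $L$ and a prior density $\pi$ give the pseudo-posterior proportional to $\pi L$.
We do not require $\Pi$ to have marginal density $\pi$.

The EL ratio $R_{EL}(\theta)$ is the maximum of $\prod_inp_i$ over probability vectors with $\sum_ip_ig_i=0$.
ETEL evaluates the same product at the feasible vector of maximum entropy.
Both are zero if no feasible vector exists.
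For RETEL, choose $\tau_n>0$, a vector $\mu_{n,\theta}$, and a positive definite matrix $\Sigma_{n,\theta}$.
The last two may depend on the data.
Put
\begin{equation}\label{eq:uv}
u(\xi,\theta)=P_n\exp(\xi^\top g_\theta),\qquad
v(\xi,\theta)=\exp(\xi^\top\mu_{n,\theta}+\xi^\top\Sigma_{n,\theta}\xi/2).
\end{equation}
At the minimizer $\xi$ of $nu+\tau_nv$, set $p_i=\exp(\xi^\top g_i)/(nu+\tau_nv)$ and $p_c=1-\sum_ip_i$.
Then
\begin{equation}\label{eq:balance}
\sum_ip_ig_i+p_c(\mu_{n,\theta}+\Sigma_{n,\theta}\xi)=0.
\end{equation}
The full version $\mathrm{RETEL}_f$ is $p_c\prod_ip_i$, and the reduced version $\mathrm{RETEL}_r$ is $\prod_ip_i$ \citep{kim2023}.

Fix an integer $k\ge3$; the case relevant to RETEL is $k=4$. Set
\[
s=4k,\qquad \eps=1/s,\qquad r_n=n^{-1/2+\eps},\qquad \delta_n=n^{-(k-2)/2}.
\]
The following condition is assumed throughout.
\begin{condition}\label{c:smooth}
The set $\Theta$ is compact and convex with nonempty interior.
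The functions $g(x,\cdot)$ and $\log\pi$ are $s$ times continuously differentiable on $\Theta$.
\end{condition}
Let $b(x)=1+\max_{|\beta|\le s}\sup_\theta|\partial^\beta_\theta g(x,\theta)|$.
Let $\RM$ be the set of distributions $P$ with $Pb^s\le M$ for which $Pg_\theta$ has a root $\theta_P$ at distance at least $1/M$ from the boundary of $\Theta$, and
\[
|Pg_\theta|\ge|\theta-\theta_P|/M,\qquad \mathrm{cov}_P(g_\theta)\succeq I_p/M\qquad(\theta\in\Theta).
\]
We call $P$ \emph{regular} if it belongs to some $\RM$.
We write $V_P=Pg_\theta g_\theta^\top$ and $G_P=P\partial_\theta g_\theta$, both at $\theta=\theta_P$.
For $P=P_n$, these quantities are $\hth$, $V_n$, and $G_n$.

Let $d(P,P')=\sup_f|Pf-P'f|$.
Here $f$ ranges over $b^s$ and, for each $\theta\in\Theta$, all products of at most $s$ coordinates of the $\partial_\theta^\beta g_\theta$ with $0\le|\beta|<s$.
A \emph{weight} is a $d$-Lipschitz function $w$ with values in $[0,1]$ that vanishes outside some $\RM$.
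For every $M$, some weight equals $1$ on $\RM$ (Lemma~\ref{l:conc}).

\section{Exact Bayesian Representation on Samples without Ties}\label{sec:exact}
Schennach's representation of ETEL is a limit along priors that favor small supports.
For RETEL, no limit is needed.

\begin{theorem}\label{t:exact}
Suppose that for each $\theta\in\Theta$ and $\lambda\ne0$ there is an $x$ with $\lambda^\top g(x,\theta)<0$.
Let $\sigma$ be a nonatomic probability measure on $\mathcal{X}$.
For $n\ge1$, let $L_n(\theta;x_1,\dots,x_n)$ be positive, continuous in $\theta$, and measurable and symmetric in the observations.
Then there are a finite set $\mathcal{Z}\subset\mathcal{X}$, positive functions $c_n$, and proper priors $\Pi(dP\mid\theta)$ on $\{P:Pg_\theta=0\}$ with the following property.
For every $n$ and $\theta$, the distribution of $\Dn$ given $\theta$, restricted to samples of distinct points outside $\mathcal{Z}$, has density
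\[
c_n(x_1,\dots,x_n)\,L_n(\theta;x_1,\dots,x_n)
\]
with respect to $\sigma^n$.
\end{theorem}

The theorem covers both versions of RETEL whenever $\mu_{n,\theta}$ and $\Sigma_{n,\theta}$ are continuous in $\theta$ and symmetric in the data.
If the data come from any distribution with a density with respect to $\sigma$, the RETEL posterior is almost surely the exact posterior of this one model for all $n$.
EL and ETEL for a mean have no such representation, because a marginal likelihood that vanishes must also vanish for almost every continuation of the sample.

However, the theorem applies equally to pseudo-likelihoods with no statistical merit.
Its prior regards large samples without ties as extremely unlikely, and can therefore behave almost arbitrarily on them.
A useful comparison must be made on the data that the Bayesian model expects to see.

\section{Distance from Bayesian Posteriors}\label{sec:distance}
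For a weight $w$, define
\[
D_w(Q_n,\Pi)=E_\Pi\left\{w(P_n)\,\Vert Q_n-\Pi(\cdot\mid\Dn)\Vert\right\}.
\]
The weight confines the comparison to regular samples.
Since $w\le1$, our lower bounds also hold without it.
The competing model may change with $n$, and its prior need not have a density.

\begin{condition}\label{c:moments}
The Bayesian models $\Pi_n$ satisfy $\sup_nE_{\Pi_n}\{b(X_1)^j\}<\infty$ for every $j$.
\end{condition}
If $b$ is bounded, every sequence of models satisfies this condition.

For $P_n\in\RM$, let $B_n=\{\theta:|\theta-\hth|\le r_n\}$ and $z(\theta)=n^{1/2}V_n^{-1/2}\bg$.
For a function $a$ and a polynomial $q$, let $Q[a,q]$ be the distribution on $B_n$ with density proportional to
\[
R_{EL}(\theta)\exp\{a(\theta)-\delta_nq(z(\theta))\}.
\]
A data-dependent function $a_n$ is \emph{tame} if its derivatives of orders $1,\dots,k-1$ are $O(n^\eps)$ on $B_n$.
Tame functions act like log priors.
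Here and below, statements about regular samples are uniform over $P_n\in\RM$ for each fixed $M$.

\begin{definition}
Let $\Delta_P$ be a homogeneous polynomial of degree $k$, possibly zero, whose coefficients are bounded and uniformly $d$-continuous on each $\RM$.
We say that $Q_n$ has \emph{contact of order $k$ with EL, with form $\Delta$}, if $\Vert Q_n-Q[a_n,\Delta_{P_n}]\Vert=o(\delta_n)$ on regular samples for some tame $a_n$.
We then set
\begin{equation}\label{eq:kappa}
\kappa(P)=\tfrac12\min_q E|\Delta_P(Z)-q(Z)|,
\end{equation}
where $q$ ranges over polynomials of degree at most $k-2$ with $Eq(Z)=E\Delta_P(Z)$.
\end{definition}
Clearly, $\kappa(P)=0$ if and only if $\Delta_P=0$.
The next condition covers the anchor and bridge specifications of \citet{kim2023}, $\mu_{n,\theta}=0$ and $\mu_{n,\theta}=\bg$, with $\Sigma_{n,\theta}$ fixed or a fixed multiple of the sample covariance of $g_\theta$.

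\begin{condition}\label{c:reg}
For some $C$ and all large $n$, $n^{-C}\le\tau_n\le C\log n$.
On regular samples, $\mu_{n,\theta}$, $\Sigma_{n,\theta}$, $\Sigma_{n,\theta}^{-1}$, and their first three derivatives in $\theta$ are bounded on $\Theta$, uniformly in $n$.
\end{condition}
For regular $P$, put $Y=V_P^{-1/2}g(X,\theta_P)$ and
\[
\Gamma_P(z)=E_P(z^\top Y)^4-|z|^4-\left|E_P\{(z^\top Y)^2Y\}\right|^2.
\]
This is the residual variance of $(z^\top Y)^2$ after regression on $1$ and $Y$.

\begin{proposition}\label{p:retel}
Under Condition~\ref{c:reg}, the posteriors from ETEL, $\mathrm{RETEL}_f$, and $\mathrm{RETEL}_r$ have contact of order $4$ with EL, with the same form $\Gamma/8$.
The EL posterior has form zero.
\end{proposition}

The form $\Gamma_P$ vanishes exactly when the $(p+1)$-dimensional span of $1$ and the coordinates of $Y$ is an algebra, that is, when $Y$ takes $p+1$ values.
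For $p=1$, evaluating \eqref{eq:kappa} numerically gives
\[
\kappa(P)\approx0.110\,\{E_PY^4-(E_PY^3)^2-1\}.
\]
For an example with $k=3$, take the quasi-likelihood $\exp\{-n\bg^\top(P_ng_\theta g_\theta^\top)^{-1}\bg/2\}$ of \citet{chernozhukov2003}.
A third-order expansion of $\log R_{EL}$ gives $\Delta_P(z)=-E_P(z^\top Y)^3/3$.

\begin{theorem}\label{t:lower}
Let $Q_n$ have contact of order $k$ with EL.
For every weight $w$ and every sequence of Bayesian models satisfying Condition~\ref{c:moments},
\[
D_w(Q_n,\Pi_n)\ge n^{-(k-2)/2}\left[E_{\Pi_n}\{w(P)\kappa(P)\}-o(1)\right].
\]
\end{theorem}

In particular, let $Q_n$ come from ETEL or from RETEL under Condition~\ref{c:reg}.
Every fixed model $\Pi$ with finite predictive moments of $b$ then satisfies
\[
\liminf_{n\to\infty}\;nE_\Pi\Vert Q_n-\Pi(\cdot\mid\Dn)\Vert\ge E_\Pi\{\kappa(P);\,P\text{ regular}\}.
\]

To show sharpness, we use a Dirichlet process conditioned on $Pg_\theta=0$, as in \citet{lee2025}.
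\begin{condition}\label{c:base}
The base measure is $\alpha=\alpha_0H$.
The probability measure $H$ satisfies $Hb^j<\infty$ for all $j$, and $H(\lambda^\top g_\theta<0)>0$ for all $\theta\in\Theta$ and $\lambda\ne0$.
The fixed mass $\alpha_0$ is sufficiently large, given $H$, $g$, and $k$.
\end{condition}
With $\alpha^{(n)}=\alpha+nP_n$ and $\alpha^{(0)}=\alpha$, put
\[
\varphi_n(t,\theta)=\exp\left\{-\int\log(1+\ii t^\top g_\theta)\,d\alpha^{(n)}\right\},\qquad
f_n(\theta)=\int_{\R^p}\varphi_n(t,\theta)\,dt.
\]

\begin{theorem}\label{t:upper}
Under Condition~\ref{c:base}, there is a Bayesian model $\Pi^\alpha$ that satisfies Condition~\ref{c:moments}, has prior density $\pi$ for $\theta$, and has posterior density proportional to $\pi f_n/f_0$.
The following hold on regular samples.
\begin{enumerate}
\item[(i)] Its posterior has contact of order $k$ with EL, with form zero.
\item[(ii)] For every form $\Delta$, there is a tame $a_n$ such that
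\[
\Vert Q[a_n,\Delta_{P_n}]-\Pi^\alpha(\cdot\mid\Dn)\Vert=n^{-(k-2)/2}\{\kappa(P_n)+o(1)\}.
\]
\item[(iii)] Let $k=4$ and, with all functions evaluated at $\hth$, let
\begin{equation}\label{eq:mu}
\mu_n=\alpha g-P_n\{(g^\top V_n^{-1}g)g\}+V_nG_n^{-\top}\left[P_n\{(\partial_\theta g)^\top V_n^{-1}g\}+\nabla\log f_0\right].
\end{equation}
There is a bounded data-dependent matrix $K_n$ such that the $\mathrm{RETEL}_f$ posterior $Q_n$ with $\tau_n=1$, $\Sigma_{n,\theta}=I_p$, and $\mu_{n,\theta}=\mu_n+K_n\bg$ satisfies
\[
\Vert Q_n-\Pi^\alpha(\cdot\mid\Dn)\Vert=\{\kappa(P_n)+o(1)\}/n.
\]
\end{enumerate}
In (ii) and (iii), the bound of Theorem~\ref{t:lower} is attained for every weight.
\end{theorem}

The attainment is not vacuous.
If $H$ is regular, $w(H)\kappa(H)>0$, and $\alpha_0$ is large, then $E_{\Pi^\alpha}\{w(P)\kappa(P)\}>0$.
Together, the two theorems characterize EL.
A prior-like factor can make a pseudo-posterior with contact of order $k$ Bayesian up to $o(\delta_n)$ if its form is zero.
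No such factor can do so for a model that gives positive probability to $\{\Delta_P\ne0\}$.

\section{Application}\label{sec:app}
\subsection{A Two-Arm Trial}
Theorem~\ref{t:upper} leaves open whether regularization is needed, since ETEL might be within $O(n^{-1})$ of some other Bayesian posterior.
We rule this out in a simple problem.

Let $x=(x_1,x_2)\in\{0,1\}^2$ record the arm and the response.
Parameterize $P$ by the allocation probability $q$ and the response probabilities $\rho_0$ and $\rho_1$.
The parameter $\theta=(q,\rho_1-\rho_0)$ has estimating function
\[
g(x,\theta)=\left(x_1-\theta_1,\ \frac{x_1x_2}{\theta_1}-\frac{(1-x_1)x_2}{1-\theta_1}-\theta_2\right)^\top.
\]
Let $\Theta$ be a closed rectangle in $(0,1)\times(-1,1)$.
Let $\mathcal{U}$ be the set of $P$ with $(q,\rho_1-\rho_0)$ interior to $\Theta$, $0<\rho_0,\rho_1<1$, and $\rho_0\ne\rho_1$.

\begin{theorem}\label{t:trial}
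Let $Q_n$ be the posterior from EL, ETEL, $\mathrm{RETEL}_r$, or $\mathrm{RETEL}_f$ with $\mu_{n,\hth}=0$, where the last two satisfy Condition~\ref{c:reg}.
For every compact $\mathcal{K}\subset\mathcal{U}$, there are a weight $w$ and $c>0$ such that every sequence of Bayesian models satisfies
\[
D_w(Q_n,\Pi_n)\ge n^{-1/2}\{c\,\Pi_n(P\in\mathcal{K})-o(1)\}.
\]
\end{theorem}

By contrast, take $H$ uniform on the four points.
The regularization in Theorem~\ref{t:upper}(iii) has $D_w=O(n^{-1})$ from $\Pi^\alpha$, and $\Pi^\alpha$ charges every $\mathcal{K}$ with nonempty interior.
Regularization therefore improves the rate even when the competing prior is chosen freely.
The improvement requires the factor $p_c$, and the anchor and bridge specifications do not achieve it.

The obstruction is geometric.
A matching prior, divided by $\pi$, would have to be invariant along the least favorable directions of both parameters.
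The first direction makes the prior on $(\rho_0,\rho_1)$ free of $q$, while the second changes with $q$.
This is reminiscent of the role of the propensity score in \citet{robins1997}.

\subsection{Hierarchical Models}
\citet{kim2023} also use RETEL within the groups of a hierarchical model.
There, an error of order $n^{-1}$ accumulates.
Consider $J$ groups of size $n$.
A Bayesian model is now any joint distribution of $(\theta_j,P^{(j)})_{j\le J}$ with $P^{(j)}g_{\theta_j}=0$, the groups being conditionally independent.
The hierarchical RETEL posterior combines the $J$ likelihoods with a prior $\int\prod_j\pi(\theta_j\mid\omega)\,\nu(d\omega)$.

\begin{corollary}\label{cor:groups}
Take $k=4$, and suppose that $\log\pi(\cdot\mid\omega)$ and its first $s$ derivatives are bounded uniformly in $\omega$.
Let Conditions~\ref{c:moments} and~\ref{c:reg} hold uniformly over groups.
Suppose that, for some weight $w$ and $c>0$, $J^{-1}\sum_jw(P^{(j)})\kappa(P^{(j)})\ge c$ with probability tending to $1$.
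If $J/n^2\to\infty$, the total variation distance between the hierarchical RETEL posterior and the Bayesian posterior of $(\theta_1,\dots,\theta_J)$ tends to $1$ in probability.
\end{corollary}

\section{Discussion}\label{sec:disc}
ETEL differs from Bayesian inference in three ways.
Its zeros prevent even a formal Bayesian representation, and regularization removes them.
Its posterior can be displaced in a way that no prior reproduces, and the regularization \eqref{eq:mu} removes the displacement.
Its quartic term is incompatible with every prior, and no smooth regularization changes it.

The last effect is small in a single sample, about $0.22/n$ for a normal mean.
It can also be repaired without restoring the convex hull constraint.
Multiplying $\mathrm{RETEL}_f$ by $\exp[\min\{1,\Gamma_{P_n}(z(\theta))/(8n)\}]$ makes its form zero.
The proof of Theorem~\ref{t:upper}(iii) then gives distance $o(n^{-1})$ from $\Pi^\alpha$.

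Our results concern smooth, just-identified equations in fixed dimension.
Over-identified models and nonsmooth equations, such as those for quantiles, remain open.

\appendix
\section{Supplementary Material: Proofs}
After the proof of Theorem~\ref{t:exact}, $n$ is large and $c$ and $C$ denote positive constants that may change from line to line.
They may depend on $M$ and on the bounds in the conditions, but not on $n$ or the sample.

\subsection{Theorem 1}
The construction inverts the relation between correlation functions and configuration densities of a point process \citep[cf.][]{lenard1975}.

By compactness of $\Theta$ and the unit sphere, there are a finite set $\mathcal{Z}$ and $r>0$ such that, for every $\theta$, the convex hull of $g(\mathcal{Z},\theta)$ contains the ball of radius $r$ about $0$.
For $y\in\mathcal{X}^N$, let $P_y$ be its empirical distribution.
Choose a measure $\eta$ on $\mathcal{Z}$ of mass $|P_yg_\theta|/r$ with $\eta g_\theta=-P_yg_\theta$.
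Taking the solution of least Euclidean norm makes the choice measurable.
Let $P_{y,\theta}$ be the normalization of $P_y+\eta$.
It satisfies the moment condition and gives each $y_j$ the mass
\[
w_N(y,\theta)=\{N(1+|P_yg_\theta|/r)\}^{-1}\ge\underline{w}_N(y)=\{N(1+P_yb/r)\}^{-1}.
\]
For $N=0$, use a distribution on $\mathcal{Z}$ satisfying the moment condition, and put $w_0=L_0=1$.

Rescale $L_n$ so that $\max_\theta L_n=1$, and let $l_n=\min_\theta L_n>0$.
Define $c_0=1$ and
\[
c_N(y)=4^{-N}\underline{w}_N(y)^N\min_{S\subsetneq\{1,\dots,N\}}c_{|S|}(y_S)\,l_{|S|}(y_S).
\]
For a sequence $h=(h_N)_{N\ge0}$ of functions symmetric in $y$, put
\[
(\mathcal{T}h)_n(x,\theta)=\sum_{N>n}\frac{1}{(N-n)!}\int (h_Nw_N^{n-N})((x,y),\theta)\,\sigma^{N-n}(dy).
\]
If $|h_N|\le c_N$ for all $N$, then $|(\mathcal{T}h)_n|\le4^{-n}c_nl_n/3$.
Hence $h\mapsto(c_nL_n-(\mathcal{T}h)_n)_{n\ge0}$ maps $\{h:0\le h_N\le c_N\text{ for all }N\}$ into itself.
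It is a contraction in the norm $\sup_{N,y,\theta}|h_N|/c_N$.
Its fixed point satisfies
\begin{equation}\label{eq:fixed}
h_n+(\mathcal{T}h)_n=c_nL_n\qquad(n\ge0).
\end{equation}

Given $\theta$, draw $(N,y)$ with density $h_N/(N!\,w_N^N)$ with respect to $\sigma^N$, and set $P=P_{y,\theta}$.
Equation \eqref{eq:fixed} with $n=0$ says that the total mass is $1$.
A sample of $n$ distinct points outside $\mathcal{Z}$ must hit $n$ distinct $y_j$.
There are $N!/(N-n)!$ ways to do so, each with probability $w_N^n$.
The density of such samples is therefore the left side of \eqref{eq:fixed}.
\hfill$\blacksquare$

\subsection{Three Lemmas}
Let $F(\lambda,\theta)=P_n\log(1+\lambda^\top g_\theta)$.

\begin{lemma}\label{l:basic}
The following hold on regular samples.
\begin{enumerate}
\item[(i)] $F$ has bounded derivatives up to order $k+3$ for complex $|\lambda|\le cn^{-\eps}$.
Within distance $cn^{-\eps}$ of $\hth$, the equation $\partial_\lambda F=0$ has a real solution $\lambda(\theta)=V_n^{-1}\bg+O(|\theta-\hth|^2)$.
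This map and its inverse have bounded derivatives up to order $k+1$, and $R_{EL}(\theta)=\exp\{-nF(\lambda(\theta),\theta)\}$.
\item[(ii)] For $\theta\notin B_n$, there is $\eta\in\R^p$ with $|\eta|\le r_n$ and $nF(\eta,\theta)\ge cn^{2\eps}$.
\item[(iii)] Let $a$ be tame.
Under $Q[a,0]$, the density of $z$ is uniformly $\{1+o(1)\}\phi$ on its support, which contains $\{|z|\le cn^\eps\}$.
If $q$ has degree at most $k$ and bounded coefficients, passing to $Q[a,q]$ changes this density by $-\delta_n\{q-Eq(Z)\}\phi+o(\delta_n)$ in $L^1$.
\end{enumerate}
\end{lemma}
\noindent\textit{Proof.}
(i). Since $\max_ib(X_i)\le(Mn)^\eps$, we have $|\lambda^\top g_i|\le1/2$.
Derivatives of $\log(1+\lambda^\top g_i)$ of order $j\le s$ are then $O(b(X_i)^j)$.
At $(0,\hth)$, we have $\partial_\lambda F=0$, $\partial_\lambda^2F=-V_n$, and $\partial_\theta\partial_\lambda F=G_n$.
By regularity, $V_n$, $G_n$, and their inverses are bounded.
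The implicit and inverse function theorems now apply uniformly.
The weights $1/\{n(1+\lambda(\theta)^\top g_i)\}$ satisfy the Lagrange conditions of the concave EL problem.

(ii). Here $|\bg|\ge r_n/M$ and $F(\eta,\theta)\ge\eta^\top\bg-M|\eta|^2$.
Take $\eta=cr_n\bg/|\bg|$ with $c$ small.

(iii). On $B_n$, the map $z$ is injective, $|z|\le Cn^\eps$, and $\log R_{EL}=-|z|^2/2+O(nr_n^3)$ with $nr_n^3\to0$.
Both $a$ and the log Jacobian of $z$ vary by $o(1)$.
Finally, $\delta_nq(z)=O(n^{-1/4})$, so $\exp(-\delta_nq)=1-\delta_nq\{1+o(1)\}$.
Normalizing gives the claims.
\hfill$\blacksquare$

\begin{lemma}\label{l:conc}
For every $M$, some weight equals $1$ on $\RM$.
Under Condition~\ref{c:moments}, for all $\eta,K>0$, $\Pi_n\{d(P_m,P)>m^{-1/2+\eta}\}=O(m^{-K})$ uniformly in $n$.
\end{lemma}
\noindent\textit{Proof.}
Let $P\in\RM$ and let $d(P,P')$ be less than a small constant depending on $M$.
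On a ball of fixed small radius about $\theta_P$, $P'\partial_\theta g_\theta$ is within $1/(2M)$ of $G_P$.
Thus $\theta\mapsto\theta-G_P^{-1}P'g_\theta$ is a contraction of this ball, and $P'g_\theta$ is bi-Lipschitz there and has a root.
Outside the ball, $|P'g_\theta|$ is bounded below.
The moment and covariance bounds persist, so $P'\in\mathcal{R}_{M'}$ with $M'$ depending only on $M$.
Take $w(P')=\max\{0,1-C\,d(P',\RM)\}$ with $C$ large.

The functions defining $d$ are bounded by $b^s$ and are Lipschitz in $\theta$ with constant $Cb^s$.
The Marcinkiewicz--Zygmund inequality, applied given $P$, yields $E|P_mf-Pf|^j\le C_jm^{-j/2}$ for each $j$.
Apply Markov's inequality on a net of $O(m^p)$ points of $\Theta$ with mesh $1/m$, and to the discretization error $Cm^{-1}(P_m+P)b^s$.
\hfill$\blacksquare$

\medskip
The next lemma explains the special role of EL.
Under an EL posterior, the price of a product bet is, to high accuracy, a polynomial of low degree.

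\begin{lemma}\label{l:price}
Let $P_n\in\RM$ and let $a$ be tame.
Let $m=0$, or let $m=\lceil n^\eps\rceil$ with $P_m\in\RM$.
On bounded subsets of $\mathbb{C}^p$, the function
\[
\Psi(t)=\int\prod_{i=m+1}^n(1+\ii n^{-1/2}t^\top g_i)\,dQ[a,0]
\]
equals its Taylor polynomial of degree $k-2$ at $0$, up to $o(\delta_n)$.
\end{lemma}
\noindent\textit{Proof.}
Replace $a$ by its Taylor polynomial of degree $k-2$ at $\hth$.
The error is $O(n^\eps r_n^{k-1})=o(\delta_n)$.
The product is at most $Ce^{C|z|}$ in modulus, so by Lemma~\ref{l:basic}(iii) this changes $\Psi$ by $o(\delta_n)$.

Change variables to $y=n^{1/2}\lambda(\theta)$ and put $\zeta=y-\ii t$.
Since $\lambda(\theta)$ is a critical point of $F(\cdot,\theta)$, Taylor's formula with integral remainder gives
\[
nF(\ii n^{-1/2}t,\theta)-nF(\lambda(\theta),\theta)=-\tfrac12\zeta^\top\mathcal{H}(n^{-1/2}y,n^{-1/2}t)\zeta.
\]
Here $\mathcal{H}(0,0)=V_n$, and $\mathcal{H}$ has bounded derivatives up to order $k-1$.
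The remaining factors are $e^a$, the Jacobian, and $\prod_{i\le m}(1+\ii n^{-1/2}t^\top g_i)^{-1}$.
Their product is a constant times $\exp\mathcal{A}(n^{-1/2}y,n^{-1/2}t)$, where $\mathcal{A}(0,0)=0$ and the derivatives of $\mathcal{A}$ up to order $k-1$ are $O(n^\eps)$.
Both $\mathcal{H}$ and $\mathcal{A}$ are holomorphic in their second argument.
The unnormalized integrand is thus $\mathcal{J}(n^{-1/2})$, where
\[
\mathcal{J}(h)=\exp\{-\zeta^\top\mathcal{H}(hy,ht)\zeta/2+\mathcal{A}(hy,ht)\}.
\]

For $0\le h\le n^{-1/2}$ and $|y|\le Cn^\eps$, we have $|\mathcal{J}^{(k-1)}(h)|\le Cn^{(k-1)\eps}e^{-c|y|^2}$.
Expanding $\mathcal{J}$ to order $k-2$ therefore leaves an integrated error $O(n^{-(k-1)(1/2-\eps)})=o(\delta_n)$.
The derivative $\mathcal{J}^{(j)}(0)$ is $\exp(-\zeta^\top V_n\zeta/2)$ times a sum of terms with coefficients $O(n^{j\eps})$.
Each term is a polynomial in $\zeta$ times a homogeneous polynomial of degree $j$ in $(y,t)$.
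Extend the integral to $\R^p$, at an exponentially small cost.
Substitute $y=\zeta+\ii t$ and shift the contour to $\zeta\in\R^p$.
The $j$th term becomes a polynomial in $t$ of degree at most $j$.

The normalizing constant is the value at $t=0$, which is bounded away from zero.
So $\Psi$ is within $o(\delta_n)$ of a polynomial of degree at most $k-2$.
Since $\Psi$ is entire, Cauchy's estimates allow us to replace this polynomial by the Taylor polynomial.
\hfill$\blacksquare$

\subsection{Proposition 1}
Here $k=4$.
We first bound the tails, setting $p_c=0$ for EL and ETEL.
For RETEL, $\tau_nv\le n+\tau_n$ at the minimizer, so $|\xi|=O\{(\log n)^{1/2}\}$ uniformly in $\theta$.
For $\theta\notin B_n$, take $\eta$ from Lemma~\ref{l:basic}(ii).
By \eqref{eq:balance} and $\log x\le x-1$,
\[
\sum_i\log\{np_i(1+\eta^\top g_i)\}\le-np_c\{1+\eta^\top(\mu_{n,\theta}+\Sigma_{n,\theta}\xi)\}\le0.
\]
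Hence $\prod_inp_i\le\exp(-cn^{2\eps})$ outside $B_n$.
The expansions below show that $\prod_inp_i$, and also $p_c$ for RETEL, are at least $n^{-C}$ when $|\theta-\hth|\le n^{-1/2}$.
The posterior mass outside $B_n$ is therefore $o(n^{-1})$.
This proves the claim for EL.

Next, we compare ETEL with EL on $B_n$.
Write $\lambda=\lambda(\theta)$.
The implicit function theorem gives the ETEL multiplier $\xi=-\lambda+O(|\lambda|^2)$, and $u=1+O(|\lambda|^2)$.
Let $e_i=np_i(1+\lambda^\top g_i)-1$ and $\widehat{g}_i=g(X_i,\hth)$.
Then
\[
e_i=-\log u+(\xi+\lambda)^\top\widehat{g}_i-\tfrac12(\lambda^\top\widehat{g}_i)^2+O\{|\lambda|^3b(X_i)^3\}.
\]
The constraints give $\sum_ie_i=0$ and $\sum_ie_ig_i/(1+\lambda^\top g_i)=0$.
So the projection of $e$ on the span of $1$ and $\widehat{g}$ in $L^2(P_n)$ is $O(|\lambda|^3)$.
It follows that $P_ne^2=\Gamma_{P_n}(V_n^{1/2}\lambda)/4+O(|\lambda|^5)$, and
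\[
\sum_i\log(np_i)-\log R_{EL}=\sum_i\log(1+e_i)=-\frac{\Gamma_{P_n}(z)}{8n}+O(nr_n^5).
\]
Since $nr_n^5=o(n^{-1})$, the claim holds for ETEL with $a_n=\log\pi$.

Finally, let $\xi(\theta,t)$ minimize $u+tv$, and put $\Phi(\theta,t)=\xi^\top\bg-\log(u+tv)$ at this minimizer.
For RETEL, $\sum_i\log(np_i)=n\Phi(\theta,t)$ and $p_c=tv/(u+tv)$, with $t=\tau_n/n$.
On $B_n\times[0,\tau_n/n]$, the implicit function theorem bounds the mixed derivatives of $\xi$ and $\Phi$ of order at most three in $\theta$ and two in $t$.
Expand in $t$ about $0$.
Up to an additive constant, the remainders are $O\{(\tau_n+\tau_n^2)r_n/n\}=o(n^{-1})$.
The claim therefore holds with
\begin{equation}\label{eq:an}
a_n=\log\pi-\tau_nv\left\{\bg^\top(\partial_\xi^2u)^{-1}(\mu_{n,\theta}+\Sigma_{n,\theta}\xi)+\frac1u\right\}+\log\frac vu,
\end{equation}
evaluated at $\xi=\xi(\theta,0)$.
The middle term is $\tau_n\partial_t\Phi(\theta,0)$, and the last term is omitted for $\mathrm{RETEL}_r$.
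The first three derivatives of $a_n$ are $O(1+\tau_n)$, so $a_n$ is tame.
\hfill$\blacksquare$

\medskip
Since $\xi=-V_n^{-1}\bg+O(|\bg|^2)$, the middle term of \eqref{eq:an} is $-\tau_n\{1+O(|\bg|^2)\}$.
We record the consequence
\begin{equation}\label{eq:grad}
\nabla(a_n-\log\pi)(\hth)=
\begin{cases}
-G_n^\top V_n^{-1}\mu_{n,\hth}&\text{for }\mathrm{RETEL}_f,\\
0&\text{for EL, ETEL, and }\mathrm{RETEL}_r.
\end{cases}
\end{equation}

\subsection{Theorem 2}
Let $w$ vanish outside $\RM$, and fix $\eta>0$.
Write $\mathcal{P}$ for the polynomials of degree at most $k-2$, and $\operatorname{osc}\psi=\sup\psi-\inf\psi$.

\textit{Choice of payoff.}
Fix a form $\Delta$.
By the Hahn--Banach theorem, there is $\chi$ with $|\chi|\le1$ that is orthogonal in $L^2(\phi)$ to the centered elements of $\mathcal{P}$ and has $\mathrm{cov}\{\chi(Z),\Delta(Z)\}=2\kappa$.
Then $\{\chi-E\chi(Z)\}/2$ has oscillation at most $1$, is orthogonal to $\mathcal{P}$, and has inner product $\kappa$ with $\Delta$.

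Fej\'er means on large cubes approximate this function in $L^2(\phi)$ by real trigonometric polynomials with the same bounds.
Exact orthogonality can be restored by subtracting a trigonometric polynomial of small supremum norm.
This is possible because no nonzero element of $\mathcal{P}$ is orthogonal to all trigonometric polynomials.
After rescaling, we obtain a real trigonometric polynomial $\psi$ with
\[
\operatorname{osc}\psi\le1,\qquad\psi\perp\mathcal{P},\qquad E\psi(Z)\Delta(Z)>\kappa-\eta.
\]
The last inequality is an open condition on $\Delta$.
By compactness, a finite list of such $\psi$ serves all $\Delta_P$ with $P\in\RM$.

Write $\psi(z)=\sum_t\nu_t\exp(\ii t^\top z+|t|^2/2)$, a finite sum.
Then $E\psi(Z+y)=\sum_t\nu_te^{\ii t^\top y}$.
Its derivatives at $y=0$ of order at most $k-2$ are inner products of $\psi$ with elements of $\mathcal{P}$.
Hence
\begin{equation}\label{eq:kill}
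\sum_t\nu_tq(t)=0\qquad(q\in\mathcal{P}).
\end{equation}

\textit{The bet.}
Use the first $m=\lceil n^\eps\rceil$ observations as a pilot sample, and put $w_m=\max\{0,w(P_m)-\eta\}$.
If $w_m>0$, take the first $\psi$ in the list that serves $\Delta_{P_m}$, let $A=V_{P_m}^{-1/2}$, and define the real function
\[
T(\theta)=\sum_t\nu_t\prod_{i=m+1}^n(1+\ii n^{-1/2}t^\top Ag_i).
\]
On the event $E_n=\{w_m>0,\ d(P_m,P_n)\le2m^{-1/4}\}$, put $U(\theta)=w_mT(\theta)1_{B_n}(\theta)$.
Otherwise, put $U=0$.

On $E_n$ we have $w(P_n)\ge w_m$, so both $P_m$ and $P_n$ belong to $\RM$.
Their roots differ by $O(m^{-1/4})$.
Thus $AV_n^{1/2}=I_p+o(1)$ and $\Delta_{P_m}=\Delta_{P_n}+o(1)$.
For $y_i=n^{-1/2}t^\top Ag_i$ and $\theta\in B_n$,
\[
\sum_{i>m}y_i=t^\top AV_n^{1/2}z+o(1),\qquad\sum_{i>m}y_i^2=|t|^2+o(1),\qquad\sum_{i>m}|y_i|^3=o(1).
\]
Expanding $\log(1+\ii y_i)$ gives $T=\psi(AV_n^{1/2}z)+o(1)$ uniformly on $B_n$.
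Since $E\psi(Z)=0$, zero lies between $\inf\psi$ and $\sup\psi$.
Therefore
\begin{equation}\label{eq:osc}
|U|\le2,\qquad\operatorname{osc}U\le\{1+o(1)\}w(P_n).
\end{equation}

\textit{The bet is fair under every model.}
Let
\[
\Omega_0=\{d(P_m,P)\le m^{-1/4}\},\qquad\Omega_1=\Omega_0\cap\{d(P_n,P)\le n^{-1/2+\eps/2}\}.
\]
By Lemma~\ref{l:conc}, $\Pi_n(\Omega_1^c)=O(n^{-K})$ for every $K$.
Condition on $(\theta,P)$ and the pilot sample, on the event $\Omega_0\cap\{w_m>0\}$.
Each product in $T(\theta)$ has mean exactly $1$, since $Pg_\theta=0$.
Its absolute second moment is at most $(1+C/n)^n$, since $Pb^s\le M+1$.
By \eqref{eq:kill}, $T(\theta)$ has conditional mean zero and bounded conditional second moment.

On $\Omega_1\cap\{w_m>0\}$, the event $E_n$ holds and $|\theta-\hth|\le M|P_ng_\theta|\le r_n$.
Hence $U(\theta)=w_mT(\theta)$ on $\Omega_1$.
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:fair}
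E_{\Pi_n}\big|E\{U(\theta)\mid\theta,P\}\big|\le C\,\Pi_n(\Omega_1^c)^{1/2}=o(\delta_n).
\end{equation}

\textit{The pseudo-posterior misprices the bet.}
On $E_n$, Lemma~\ref{l:price} and \eqref{eq:kill} give $\int T\,dQ[a_n,0]=o(\delta_n)$.
By Lemma~\ref{l:basic}(iii) and the definition of contact,
\[
\int_{B_n}T\,dQ_n=-\delta_n\{E\psi(Z)\Delta_{P_n}(Z)+o(1)\}.
\]
Put $\varrho_n=w_m\{\kappa(P_m)-\eta\}$ on $E_n$ and $\varrho_n=0$ otherwise.
For every sample,
\begin{equation}\label{eq:misprice}
\int U\,dQ_n\le-\delta_n\{\varrho_n-o(1)\}.
\end{equation}
The variable $\varrho_n$ is bounded, and $\varrho_n\ge w(P)\kappa(P)-C\eta-o(1)$ on $\Omega_1$, with $C$ independent of $\eta$.

Combining \eqref{eq:osc}, \eqref{eq:fair}, and \eqref{eq:misprice},
\begin{align*}
\{1+o(1)\}D_w(Q_n,\Pi_n)&\ge E_{\Pi_n}\left\{\int U\,d\Pi_n(\cdot\mid\Dn)-\int U\,dQ_n\right\}\\
&\ge\delta_n\left[E_{\Pi_n}\{w(P)\kappa(P)\}-C\eta-o(1)\right].
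\end{align*}
Since $\eta$ is arbitrary, the theorem follows.
\hfill$\blacksquare$

\subsection{Theorem 3}
We use the following consequence of the Paley--Zygmund inequality.
If a random vector $Y$ has $EYY^\top\succeq cI_p$ and $E|Y|^4\le C$, then for some $c'>0$ depending only on these bounds,
\begin{equation}\label{eq:pz}
E\log|1+\ii t^\top Y|\ge c'\log(1+c'|t|^2)\qquad(t\in\R^p).
\end{equation}

\textit{Construction of the model.}
Applying \eqref{eq:pz} under $H$ gives $|\varphi_n|\le|\varphi_0|\le(1+c|t|^2)^{-c\alpha_0}$, uniformly in $\theta$.
The $j$th derivative of $\log\varphi_0$ in $\theta$ is $O\{(1+|t|)^j\}$.
Thus $f_0$ is $k$ times continuously differentiable when $\alpha_0$ is large.

Let $\gamma$ be a gamma random measure with shape $\alpha$, and put $W=\gamma g_\theta$.
Let $S=\sum_i\mathcal{E}_ig_i$, where the $\mathcal{E}_i$ are independent standard exponential variables, independent of $\gamma$.
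Then $\varphi_n=E\exp\{-\ii t^\top(W+S)\}$, so $(2\pi)^{-p}f_n$ is the density of $W+S$ at zero.
Halving the shape $\alpha^{(n)}$ writes $W+S$ as the sum of two independent vectors with a common continuous density.
Its support is the closed convex cone generated by the support of $g_\theta$ under $\alpha^{(n)}$, which is $\R^p$ by Condition~\ref{c:base}.
This density and its reflection are thus positive on dense open sets, which intersect.
Hence $f_n>0$.

Write $\varphi_{n+1}^x=\varphi_n/\{1+\ii t^\top g(x,\theta)\}$, and let $f_{n+1}^x$ be its integral in $t$.
Differentiation gives
\[
\int\varphi_{n+1}^x\,\alpha^{(n)}(dx)=(\alpha_0+n)\varphi_n+t^\top\nabla_t\varphi_n,\qquad
\int g(x,\theta)\varphi_{n+1}^x\,\alpha^{(n)}(dx)=\ii\nabla_t\varphi_n.
\]
Integrating in $t$ shows that
\[
\frac{f_{n+1}^x(\theta)}{(\alpha_0+n-p)f_n(\theta)}\,\alpha^{(n)}(dx)
\]
is a probability measure under which $g_\theta$ has mean zero.
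Draw $\theta$ from $\pi$ and use this measure as the distribution of $X_{n+1}$ given $(\theta,\Dn)$.
Relative to the P\'olya urn with base $\alpha$, the distribution of $\Dn$ given $\theta$ has density
\begin{equation}\label{eq:urn}
\frac{f_n(\theta)}{f_0(\theta)}\prod_{j=0}^{n-1}\frac{\alpha_0+j}{\alpha_0+j-p}.
\end{equation}
This is symmetric, so de Finetti's theorem supplies $P$.
Since $f_1/f_0$ is bounded, Condition~\ref{c:moments} holds.
Moreover, $E|Pg_\theta|^2=E(g_1^\top g_2)=0$.
This defines $\Pi^\alpha$, and \eqref{eq:urn} gives its posterior.

\textit{Proof of (i).}
We tilt the exponential weights, as in saddlepoint approximations for resampling \citep{davison1988}.
For real $|\lambda|\le Cr_n$, put $\tg=g_\theta/(1+\lambda^\top g_\theta)$.
We have $Ee^{-\lambda^\top S}=e^{-nF(\lambda,\theta)}$, and tilting $S$ by $e^{-\lambda^\top S}$ gives the distribution of $\sum_i\mathcal{E}_i\tg_i$.
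By \eqref{eq:pz}, the density of $S$ is $O(n^{-p/2})$.
The variable $\gamma b$ has all moments.
Fourier inversion therefore gives, for every $K$,
\begin{equation}\label{eq:tilt}
n^{p/2}f_n(\theta)=e^{-nF(\lambda,\theta)}A_n(\theta)+O(n^{-K}),
\end{equation}
where
\begin{align*}
A_n(\theta)&=E\{e^{-\lambda^\top W}I(\theta,n^{-1/2});\ \gamma b\le n^\eps\},\\
I(\theta,h)&=\int\exp\{-\ii ht^\top W-h^{-2}P_n\log(1+\ii ht^\top\tg)\}\,dt.
\end{align*}
By \eqref{eq:pz}, the integrand has modulus at most $(1+ch^2|t|^2)^{-c/h^2}$.
For each $K$, this is $O\{(1+|t|)^{-K}\}$ uniformly in small $h$.
So $A_n$ is bounded, and Lemma~\ref{l:basic}(ii) shows that \eqref{eq:tilt} is $O(n^{-K})$ outside $B_n$.

On $B_n$, take $\lambda=\lambda(\theta)$, so that $e^{-nF}=R_{EL}$ and $P_n\tg=0$.
The exponent in $I$ becomes
\[
-\ii ht^\top W-P_n\left\{(t^\top\tg)^2\int_0^1\frac{1-x}{(1+\ii xht^\top\tg)^2}\,dx\right\}.
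\]
The denominator has modulus at least $1$.
The derivatives of the exponent in $(\theta,h)$ up to order $k+1$ are therefore bounded by a polynomial in $|t|$ and $\gamma b$.
Those of $I$ are bounded by a polynomial in $\gamma b$.
The substitution $t\mapsto-t$ shows that $I$ is even in $h$.
Also, $I(\theta,0)=(2\pi)^{p/2}\det(P_n\tg\tg^\top)^{-1/2}$.
Hence $A_n$ is bounded away from zero and has bounded derivatives up to order $k-1$.
Since $\int_{B_n}R_{EL}\ge cn^{-p/2}$, the additive errors in \eqref{eq:tilt} are negligible.
This proves (i), with the tame function $a^\alpha=\log(\pi A_n/f_0)$.

\textit{Proof of (ii).}
Let $q$ attain the minimum in \eqref{eq:kappa} at $P_n$.
Its coefficients are bounded.
So $\delta_nq(z)$ is a polynomial in $\bg$ with bounded coefficients, and $a_n=a^\alpha+\delta_nq(z)$ is tame.
Since $Q[a_n,\Delta_{P_n}]=Q[a^\alpha,\Delta_{P_n}-q]$, the claim follows from Lemma~\ref{l:basic}(iii).

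\textit{Proof of (iii).}
By evenness, $I(\theta,n^{-1/2})-I(\theta,0)$ and its gradient are bounded by $n^{-1}$ times a polynomial in $\gamma b$.
The vector $W$ has mean $\alpha g_\theta$ and covariance $\alpha(g_\theta g_\theta^\top)$.
On $B_n$, up to a constant and an error $O(r_n/n+r_n^3)=o(n^{-1})$, the function $a^\alpha-\log\pi$ therefore equals
\[
\Lambda(\theta)=-\log f_0-\tfrac12\log\det(P_n\tg\tg^\top)-\lambda^\top\alpha g_\theta+\tfrac12\alpha\{(\lambda^\top g_\theta)^2\}.
\]
Using $\partial_\theta\lambda(\hth)=V_n^{-1}G_n$, differentiation gives $\nabla\Lambda(\hth)=-G_n^\top V_n^{-1}\mu_n$.
Since $\Gamma$ is even, the minimizer $q$ may be taken even.
By \eqref{eq:grad}, the function $a_n$ in \eqref{eq:an} and $\log\pi+\Lambda+q(z)/n$ have the same gradient at $\hth$.

The derivative of the middle term of \eqref{eq:an} with respect to $\mu_{n,\theta}$ is $-v(\xi+V_n^{-1}\bg)+O(|\bg|^2)=O(|\bg|^2)$.
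Adding $K_n\bg$ to $\mu_n$ therefore changes $a_n$ by $-\bg^\top V_n^{-1}K_n\bg+O(|\bg|^3)$.
A bounded choice of $K_n$ makes the Hessians agree as well.
The two functions then differ by a constant plus $O(r_n^3)=o(n^{-1})$, and (iii) follows as in (ii).

The function $w\kappa$ is bounded and uniformly continuous.
Taking expectations and using Lemma~\ref{l:conc} shows that the bound of Theorem~\ref{t:lower} is attained.
\hfill$\blacksquare$

\medskip
The product in \eqref{eq:urn} is of order $n^p$, and \eqref{eq:tilt} gives $\int\pi f_n/f_0\ge cn^{-p}$ on regular samples.
On $\{P_n\in\RM\}$, the predictive distribution of $\Pi^\alpha$ thus dominates a fixed multiple of the P\'olya urn.
For large $\alpha_0$, the unconditioned Dirichlet process concentrates in a $d$-neighborhood of $H$, by Chebyshev's inequality on a finite net.
In the two-arm trial, it has full support.
Letting $n\to\infty$ proves the positivity statements that follow Theorems~\ref{t:upper} and~\ref{t:trial}.

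\subsection{Theorem 4}
Take $k=4$ and put $Q^0=Q[\log\pi,0]$.
Every compact subset of $\mathcal{U}$ lies in some $\RM$.
By Proposition~\ref{p:retel} and \eqref{eq:grad}, $\Vert Q_n-Q^0\Vert=o(n^{-1/2})$ on regular samples.

For $j=1,2$, let $\mathcal{W}_j$ be the vector field on $\mathcal{U}$ whose score at $P$ is the $j$th coordinate of $-G_P^\top V_P^{-1}g_{\theta_P}$.
It is the only direction with score in the span of $g_{\theta_P}$ that moves $\theta_P$ along the $j$th unit vector.
Let $y(P)\in\R^2$ be smooth with compact support in $\mathcal{U}$.
Define
\[
S(\theta,P)=(Pg_\theta g_\theta^\top)^{-1}(P\partial_\theta g_\theta)\,y(P),\qquad
T(\theta)=\sum_{j=1}^2S_j(\theta,P_n)\operatorname{Im}\prod_{i=1}^n(1+\ii n^{-1/2}g_{ij}),
\]
where $g_{ij}$ is the $j$th coordinate of $g_i$, and $S=0$ off the support of $y$.
Since $g$ is bounded, so is $T$.
With all quantities evaluated at $(\theta_P,P)$, put
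\[
N(P)=P(g^\top V_P^{-1}\partial_\theta g)\,y-P\{(g^\top V_P^{-1}g)\,g^\top S\}.
\]

\textit{The true mean.}
Write $S(\theta,P_n)=S(\theta,P)+P_nS'+O(|P_n-P|^2)$, where $S'$ is the centered influence function at fixed $\theta$.
Since $Pg_\theta=0$, independence gives $n^{1/2}E\{T(\theta)\mid\theta,P\}=P(g^\top S')+O(n^{-1/2})$, uniformly over the simplex.
Up to a constant,
\[
S'=V_P^{-1}\{(\partial_\theta g)y-gg^\top S+G_Py'\},
\]
where $y'$ is the influence function of $y$.
Hence
\begin{equation}\label{eq:mean}
n^{1/2}E\{T(\theta)\mid\theta,P\}=N(P)-\sum_j\mathcal{W}_jy_j(P)+o(1).
\end{equation}

\textit{The price.}
Apply Lemma~\ref{l:price} with $m=0$ to $a=\log\pi$ and to $a=\log\pi+\log(S_j+C)$, where $C$ makes $S_j+C\ge1$.
For real $t$, the Taylor terms of degrees $0$ and $2$ are real.
Taking imaginary parts and subtracting gives
\[
n^{1/2}\int T\,dQ^0=\int n\bg^\top S(\theta,P_n)\,dQ^0+o(1).
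\]
Let $\lambda=\lambda(\theta)$ and $\ell(\theta)=F(\lambda,\theta)$.
Expanding $\partial_\lambda F=0$ and $\nabla\ell=\partial_\theta F$ yields
\begin{align*}
\bg&=(P_ng_\theta g_\theta^\top)\lambda-P_n\{(\lambda^\top g_\theta)^2g_\theta\}+O(|\lambda|^3),\\
\nabla\ell&=(P_n\partial_\theta g_\theta)^\top\lambda-P_n\{(\lambda^\top g_\theta)(\partial_\theta g_\theta)^\top\lambda\}+O(|\lambda|^3).
\end{align*}
Consequently,
\[
\bg^\top S=y^\top\nabla\ell+P_n\{(\lambda^\top g_\theta)\lambda^\top\partial_\theta g_\theta\}y-P_n\{(\lambda^\top g_\theta)^2g_\theta^\top S\}+O(|\lambda|^3).
\]
Integration by parts gives $\int n\nabla\ell\,dQ^0=\nabla\log\pi(\hth)+o(1)$, the boundary term being exponentially small.
By Lemma~\ref{l:basic}(iii), $\int n\lambda\lambda^\top dQ^0=V_n^{-1}+o(1)$.
Thus
\begin{equation}\label{eq:price}
n^{1/2}\int T\,dQ_n=N(P_n)+y(P_n)^\top\nabla\log\pi(\hth)+o(1).
\end{equation}

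Let $w=1$ on the support of $y$, and put $h(P)=\pi(\theta_P)y(P)$.
Take expectations in \eqref{eq:price} and subtract the expectation of \eqref{eq:mean}.
The terms $N$ cancel, because $E|P_n-P|\to0$ uniformly.
We obtain
\begin{equation}\label{eq:div}
Cn^{1/2}D_w(Q_n,\Pi_n)\ge E_{\Pi_n}\left\{\frac{(\mathcal{W}_1h_1+\mathcal{W}_2h_2)(P)}{\pi(\theta_P)}\right\}-o(1),
\end{equation}
where the integrand is zero outside $\mathcal{U}$.

\textit{Choice of $h$.}
Let $f\ge0$ be smooth with compact support in $\mathcal{U}$ and $f\ge1$ on $\mathcal{K}$.
By \eqref{eq:div}, it suffices to solve $\mathcal{W}_1h_1+\mathcal{W}_2h_2=f$ with $h$ smooth and compactly supported.
The coordinates of $g_{\theta_P}$ have the same span as $x_1-q$ and $x_1(x_2-\rho_1)/q-(1-x_1)(x_2-\rho_0)/(1-q)$.
Put $v_j=\rho_j(1-\rho_j)$.
The first score changes only $q$.
The second fixes $q$ and changes $(\rho_0,\rho_1)$ at the rates $(-v_0/(1-q),v_1/q)$.
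With $\partial_+=\partial_{\rho_0}+\partial_{\rho_1}$, it follows that
\[
\mathcal{W}_1=\partial_q,\qquad\mathcal{W}_2=\omega\partial_+-\partial_{\rho_0},\qquad\omega=\frac{(1-q)v_1}{(1-q)v_1+qv_0}.
\]
We have $\partial_+\omega=\omega(1-\omega)\zeta$, where $\zeta=\partial_+\log(v_1/v_0)$ does not depend on $q$.
It is nonzero on $\mathcal{U}$, because $\log\{\rho(1-\rho)\}$ is strictly concave.

The set $\mathcal{U}$ is the product of an interval of values of $q$ and an open set of pairs $(\rho_0,\rho_1)$.
Since $\omega$ is strictly monotone in $q$, the functions $1,\omega,\omega^2$ are linearly independent on every subinterval.
Take $h_2$ to be a fixed bump function of $q$ times a quadratic in $\omega$.
By inverting the Gram matrix, choose its coefficients smoothly in $(\rho_0,\rho_1)$ so that
\[
\int h_2\,dq=\int\omega h_2\,dq=0,\qquad\zeta\int\omega^2h_2\,dq=\int f\,dq.
\]
Then $h_2$ has compact support, and
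\[
\int\mathcal{W}_2h_2\,dq=\partial_+\!\int\omega h_2\,dq-\partial_{\rho_0}\!\int h_2\,dq-\zeta\int\omega(1-\omega)h_2\,dq=\int f\,dq.
\]
So $h_1=\int_0^q(f-\mathcal{W}_2h_2)\,dq'$ also has compact support, and $h$ solves the equation.
\hfill$\blacksquare$

\subsection{Corollary 1}
Form the bet $U_j$ of Theorem~\ref{t:lower} in each group, with $\eta$ small, and let $\bar{U}=J^{-1}\sum_jU_j(\theta_j)$.
Under the Bayesian model, the terms are independent given all the $(\theta_j,P^{(j)})$.
By \eqref{eq:osc} and \eqref{eq:fair}, $\bar{U}=o_P(n^{-1})+O_P(J^{-1/2})=o_P(n^{-1})$.

Under the hierarchical RETEL posterior, the terms are independent given $\omega$, so $\bar{U}$ has conditional variance at most $4/J$.
The bets do not depend on the prior, and \eqref{eq:misprice} is uniform in $\omega$.
Let $c$ be the constant in the statement.
With probability tending to $1$, the conditional mean of $\bar{U}$ is at most $-c/(2n)$ for all $\omega$.
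By Chebyshev's inequality, the RETEL posterior probability of $\{\bar{U}\le-c/(4n)\}$ tends to $1$.
Its Bayesian posterior probability tends to $0$.
\hfill$\blacksquare$

\begin{thebibliography}{99}
\small
\bibitem[Bickel and Ghosh(1990)]{bickel1990}
Bickel, P.~J. and Ghosh, J.~K. (1990). A decomposition for the likelihood ratio statistic and the Bartlett correction---a Bayesian argument. \emph{Ann. Statist.} 18, 1070--1090.
\bibitem[Chang and Mukerjee(2008)]{chang2008}
Chang, I.~H. and Mukerjee, R. (2008). Bayesian and frequentist confidence intervals arising from empirical-type likelihoods. \emph{Biometrika} 95, 139--147.
\bibitem[Chernozhukov and Hong(2003)]{chernozhukov2003}
Chernozhukov, V. and Hong, H. (2003). An MCMC approach to classical estimation. \emph{J. Econometrics} 115, 293--346.
\bibitem[Chib et~al.(2018)]{chib2018}
Chib, S., Shin, M., and Simoni, A. (2018). Bayesian estimation and comparison of moment condition models. \emph{J. Amer. Statist. Assoc.} 113, 1656--1668.
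\bibitem[Davison and Hinkley(1988)]{davison1988}
Davison, A.~C. and Hinkley, D.~V. (1988). Saddlepoint approximations in resampling methods. \emph{Biometrika} 75, 417--431.
\bibitem[DiCiccio et~al.(1991)]{diciccio1991}
DiCiccio, T., Hall, P., and Romano, J. (1991). Empirical likelihood is Bartlett-correctable. \emph{Ann. Statist.} 19, 1053--1061.
\bibitem[Fang and Mukerjee(2006)]{fang2006}
Fang, K.-T. and Mukerjee, R. (2006). Empirical-type likelihoods allowing posterior credible sets with frequentist validity: higher-order asymptotics. \emph{Biometrika} 93, 723--733.
\bibitem[Freedman and Purves(1969)]{freedman1969}
Freedman, D.~A. and Purves, R.~A. (1969). Bayes' method for bookies. \emph{Ann. Math. Statist.} 40, 1177--1186.
\bibitem[Grend\'ar and Judge(2009)]{grendar2009}
Grend\'ar, M. and Judge, G. (2009). Asymptotic equivalence of empirical likelihood and Bayesian MAP. \emph{Ann. Statist.} 37, 2445--2457.
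\bibitem[Huang and Kim(2019)]{huang2019}
Huang, A. and Kim, A.~S. (2019). Are profile likelihoods likelihoods? No, but sometimes they can be. arXiv:1903.00162.
\bibitem[Jing and Wood(1996)]{jing1996}
Jing, B.-Y. and Wood, A.~T.~A. (1996). Exponential empirical likelihood is not Bartlett correctable. \emph{Ann. Statist.} 24, 365--369.
\bibitem[Kim et~al.(2023)]{kim2023}
Kim, E., MacEachern, S.~N., and Peruggia, M. (2023). Regularized exponentially tilted empirical likelihood for Bayesian inference. arXiv:2312.17015.
\bibitem[Lazar(2003)]{lazar2003}
Lazar, N.~A. (2003). Bayesian empirical likelihood. \emph{Biometrika} 90, 319--326.
\bibitem[Lee et~al.(2025)]{lee2025}
Lee, J., Lee, K., Lee, J., and Jo, S. (2025). Conditional Dirichlet processes and functional condition models. arXiv:2506.15932.
\bibitem[Lenard(1975)]{lenard1975}
Lenard, A. (1975). States of classical statistical mechanical systems of infinitely many particles. II. \emph{Arch. Rational Mech. Anal.} 59, 241--256.
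\bibitem[McAlinn and Takanashi(2026)]{mcalinn2026}
McAlinn, K. and Takanashi, K. (2026). When is generalized Bayes Bayesian? A decision-theoretic characterization of loss-based updating. arXiv:2602.01573.
\bibitem[McLeish(1974)]{mcleish1974}
McLeish, D.~L. (1974). Dependent central limit theorems and invariance principles. \emph{Ann. Probab.} 2, 620--628.
\bibitem[Monahan and Boos(1992)]{monahan1992}
Monahan, J.~F. and Boos, D.~D. (1992). Proper likelihoods for Bayesian analysis. \emph{Biometrika} 79, 271--278.
\bibitem[Mykland(1995)]{mykland1995}
Mykland, P.~A. (1995). Dual likelihood. \emph{Ann. Statist.} 23, 396--421.
\bibitem[Owen(1988)]{owen1988}
Owen, A.~B. (1988). Empirical likelihood ratio confidence intervals for a single functional. \emph{Biometrika} 75, 237--249.
\bibitem[Robins and Ritov(1997)]{robins1997}
Robins, J.~M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.} 16, 285--319.
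\bibitem[Schennach(2005)]{schennach2005}
Schennach, S.~M. (2005). Bayesian exponentially tilted empirical likelihood. \emph{Biometrika} 92, 31--46.
\bibitem[Stone(1976)]{stone1976}
Stone, M. (1976). Strong inconsistency from uniform priors. \emph{J. Amer. Statist. Assoc.} 71, 114--116.
\bibitem[Waudby-Smith and Ramdas(2024)]{waudby2024}
Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. \emph{J. R. Stat. Soc. Ser. B} 86, 1--27.
\bibitem[Zhong and Ghosh(2016)]{zhong2016}
Zhong, X. and Ghosh, M. (2016). Higher-order properties of Bayesian empirical likelihood. \emph{Electron. J. Stat.} 10, 3011--3044.
\end{thebibliography}

\end{document}
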